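# A short proof of the learning coefficient formula for multiple-layered neural networks with linear units

Claude

*Autonomous unpublished manuscript*

**Keywords:** Singular learning theory; Learning coefficient; Log canonical threshold; Deep linear networks

## Abstract

The Bayesian asymptotics of a singular model are governed by its learning coefficient $\lambda$ and its order $\theta$. Aoyagi determined both numbers for linear networks of any depth, any widths and any true rank. We give an elementary proof of this theorem. We allow the network to have outputs at every layer. The enlarged family of loss functions is closed under one operation: scale out the largest output weight and use it as the pivot for one step of Gaussian elimination. This gives a recursion with positive terms for the zeta integrals. The coefficient $\lambda$ is then read from the minimum of a sum of squares of integers, and $\theta$ from the number of exchanges needed to sort a word of zeros and ones. No resolution map and no distribution of singular values is needed.

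## 1. Introduction

A statistical model is singular when its Fisher information matrix can degenerate. Layered networks are the standard example. Already in reduced rank regression,

$$y=A^{(1)}A^{(2)}x+(\text{noise}),$$

the parameters that realize a given regression matrix form an algebraic set, which may have singular points. The Laplace approximation then fails.

Watanabe (2009) found what replaces it. Under his standard assumptions, the Bayes generalization loss $G_n$ and the free energy $F_n$ for $n$ samples satisfy

$$\mathbb E[G_n]=S+\frac{\lambda}{n}+o\Big(\frac1n\Big),\qquad F_n=nS_n+\lambda\log n-(\theta-1)\log\log n+O_p(1).$$

Here $S$ and $S_n$ are the entropy and the empirical entropy of the true distribution. The learning coefficient $\lambda$ is the real log canonical threshold of the Kullback function, and $\theta$ is its order.

Aoyagi and Watanabe (2005) computed $\lambda$ and $\theta$ for reduced rank regression. Aoyagi (2024, Theorem 1) computed them for linear networks of arbitrary depth. That proof constructs a resolution map layer by layer, through a nested induction with several cases. It keeps track of a diagonal matrix of monomials, and of an integer vector and a Jacobian exponent for every exceptional divisor.

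Pepin Lehalleur and Rimányi (2024) expressed the codimension of the set of optimal parameters as a quadratic integer program. Using Aoyagi's theorem, they showed that this codimension is $2\lambda$. For complex Gaussian matrices, the corresponding exponent had been found by Yang and Belfiore (2007).

Two further proofs have appeared recently. Tian (2026, Theorem C) obtained $\lambda$ and $\theta$ at every depth for the zero true matrix. The argument uses the Meijer $G$-function law of the singular values of complex Gaussian products, the asymptotics of a determinant, the Bartlett decomposition, and a comparison of real and complex principalizations. It also gives information on leading constants, which we do not consider. Treisman (2026) used arcs and singular values to obtain $\lambda$ and $\theta$ for two factors, and $\lambda$ for three.

The aim of this paper is to prove the whole of Aoyagi's theorem by elementary changes of variables. Scaling followed by elimination is a classical way to treat determinantal singularities (Vainsencher, 1984), and it is also Aoyagi's basic operation. The new point is to apply it to the functions

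$$\sum_{s=1}^L\|X_sY_{s+1}\cdots Y_L\|^2$$

and to scale the matrices $X_s$ of all layers at once. The scale then factors out of the whole function, and what remains is comparable to a function of the same form. No monomials have to be carried along. The surrounding steps are versions of known arguments; we credit them where they occur and prove them in full.

Section 2 fixes the definitions and Section 3 states the theorem. Section 4 contains the proof, and Section 5 concludes.

## 2. Log canonical threshold

We write $\|\cdot\|$ for the Frobenius norm, $E_k$ or $E$ for an identity matrix, and $O$ for a zero matrix. Matrices with no rows or no columns are allowed. We put $x_+=\max\{x,0\}$ and $0^{-c}=\infty$ for $c>0$.

For functions with values in $[0,\infty]$, the notation $f\asymp g$ means that each is at most a constant multiple of the other. In such estimates the exponent, $c$ or $z$, ranges over a fixed compact subinterval of $(0,\infty)$, and the constants are uniform in it.

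**Definition 1.** Let $K\ge0$ be a polynomial on $\mathbf R^d$, and let $\varphi\ge0$ be a $C^\infty$ function with compact support. Put

$$\zeta(z)=\int K(w)^{-z}\varphi(w)\,dw .$$

The log canonical threshold is $\lambda(K,\varphi)=\sup\{z\in\mathbf R:\zeta(z)<\infty\}$. The function $\zeta$ continues meromorphically to $\mathbf C$ (Atiyah, 1970), and $\theta(K,\varphi)$ is the order of its pole at $\lambda(K,\varphi)$. The local values at a point are obtained by taking $\varphi$ positive at that point, with sufficiently small support.

The continuation serves only to define the word "pole". To show that the threshold and its order are $\lambda$ and $\theta$, it suffices to prove

$$\zeta(z)\asymp(\lambda-z)_+^{-\theta}\quad\text{for real }z\text{ near }\lambda. \tag{1}$$

For weighted homogeneous functions, the domain of integration does not affect such estimates.

**Lemma 1.** *Let $p,p_1,\dots,p_d\ge1$ and write $t\circ w=(t^{p_1}w_1,\dots,t^{p_d}w_d)$. Let $F\ge0$ be continuous on $\mathbf R^d$, with $F(t\circ w)=t^pF(w)$ for $t>0$. Then, for every bounded measurable neighborhood $\Omega$ of the origin,*

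$$\int_\Omega F^{-c}\,dw\asymp\int_{\mathbf R^d}F^{-c}e^{-\|w\|^2/2}\,dw .$$

**Proof.** We have $\int_{t\circ\Omega}F^{-c}=t^{\sum p_i-pc}\int_\Omega F^{-c}$. Each bounded neighborhood of the origin lies in a dilate of any other, so we may take $\Omega$ to be the unit ball.

The Gaussian weight is bounded below on $\Omega$, which gives one inequality. Outside $k\circ\Omega$, for $k\ge1$, the weight is at most $e^{-k^2/2}$. Hence the right side is at most $\sum_{k\ge0}e^{-k^2/2}(k+1)^{\sum p_i}$ times the left side. □

## 3. Multiple-layered neural networks with linear units

Fix positive integers $L$ and $H^{(1)},\dots,H^{(L+1)}$. A parameter is a tuple $w=(A^{(1)},\dots,A^{(L)})$, where $A^{(s)}$ is a real $H^{(s)}\times H^{(s+1)}$ matrix. The model is

$$y=A^{(1)}\cdots A^{(L)}x+(\text{standard Gaussian noise}).$$

Let the true matrix $P^*$ be such a product, and let $r$ be its rank. If the second moment matrix of $x$ is finite and positive definite, the Kullback function is comparable to

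$$K(w)=\|A^{(1)}\cdots A^{(L)}-P^*\|^2 .$$

Let $W_0=\{w:K(w)=0\}$. We call a point of $W_0$ *deepest* if each of its $L$ matrices has rank exactly $r$.

**Definition 2** (Aoyagi, 2024). Put $M^{(s)}=H^{(s)}-r$. Take $\mathcal M\subset\{1,\dots,L+1\}$ such that, with $\ell=\mathrm{Card}(\mathcal M)-1\ge1$ and $\sigma=\sum_{s\in\mathcal M}M^{(s)}$,

$$M^{(s)}\le\sigma/\ell\quad(s\in\mathcal M),\qquad M^{(s)}>\sigma/\ell\quad(s\notin\mathcal M).$$

Put $M=\lceil\sigma/\ell\rceil$ and $a=\sigma-(M-1)\ell$, so that $1\le a\le\ell$.

To find $\mathcal M$, sort the $M^{(s)}$ as $m_0\le\dots\le m_L$. Take the largest $\ell$ with $\ell m_\ell\le m_0+\dots+m_\ell$, and keep the indices of $m_0,\dots,m_\ell$.

**Theorem 1** (Aoyagi, 2024). *If the prior $\varphi$ is positive at some deepest point, then $\lambda(K,\varphi)$ and $\theta(K,\varphi)$ are equal to*

$$\lambda=\frac{-r^2+r(H^{(1)}+H^{(L+1)})}{2}+\frac{a(\ell-a)}{4\ell}-\frac{\ell(\ell-1)}{4}\Big(\frac\sigma\ell\Big)^2+\frac12\sum_{\substack{i,j\in\mathcal M\\ i<j}}M^{(i)}M^{(j)}$$

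*and*

$$\theta=a(\ell-a)+1 .$$

*In particular, these are the local values at every deepest point. For an arbitrary prior, $\zeta(z)=O((\lambda-z)^{-\theta})$ as $z\uparrow\lambda$, so no point of $W_0$ is more singular than the deepest ones.*

Aoyagi's two other expressions for $\lambda$ follow on substituting $\sigma/\ell=M+(a-\ell)/\ell$.

**Remark 1.** The hypothesis on $\varphi$ makes explicit a convention of Aoyagi (2024), whose proof uses the positivity of the prior to move the true parameter to a deepest point. It cannot be omitted. For two $2\times2$ factors and $P^*=O$, the formula gives $3/2$, while the local threshold at $(E_2,O)$ is $2$.

The hypothesis holds, for example, if $\varphi>0$ on a ball about the origin containing some $(A^{*(s)})\in W_0$. Indeed, multiply each $A^{*(s)}$ on the right by the orthogonal projection onto $A^{*(s+1)}\cdots A^{*(L)}(\ker P^*)^\perp$. The result is a deepest point of no larger norm.

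**Example 1.** If all $M^{(s)}$ equal $m$, then $\ell=L$ and $a\equiv m\pmod L$. For $r=0$ we get

$$\lambda=\frac{(L+1)m^2+a(L-a)}{4L},\qquad\theta=a(L-a)+1.$$

## 4. Proof of main theorem

Put

$$q=r(H^{(1)}+H^{(L+1)})-r^2,\qquad \kappa=\frac12\Big(aM^2+(\ell-a)(M-1)^2-\sum_{s\in\mathcal M}(M^{(s)})^2\Big).$$

We have

$$aM^2+(\ell-a)(M-1)^2=\frac{\sigma^2+a(\ell-a)}{\ell},\qquad \sum_{s\in\mathcal M}(M^{(s)})^2=\sigma^2-2\sum_{\substack{i,j\in\mathcal M\\ i<j}}M^{(i)}M^{(j)}.$$

So the value in Theorem 1 is $\lambda=(q+\kappa)/2$.

We first split off $q$ regular directions, as in Aoyagi and Watanabe (2005) and Aoyagi (2024).

**Lemma 2.** *Near any $w^*\in W_0$ there are analytic coordinates consisting of a vector $\xi\in\mathbf R^q$, matrices $C^{(s)}$ of size $M^{(s)}\times M^{(s+1)}$ for $1\le s\le L$, and further variables, such that*

$$K\asymp\|\xi\|^2+\|C^{(1)}\cdots C^{(L)}\|^2 .$$

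*At $w^*$ we have $\xi=0$. If $w^*$ is deepest, all $C^{(s)}$ vanish there as well.*

**Proof.** Write $w^*=(A^{*(s)})$ and choose matrices $R,T$ with $RP^*T=E_r$. For $1\le s\le L+1$ put

$$R_s=RA^{*(1)}\cdots A^{*(s-1)},\qquad T_s=A^{*(s)}\cdots A^{*(L)}T.$$

Since $R_sT_s=E_r$, the columns of $T_s$ together with a basis of $\ker R_s$ form a basis of $\mathbf R^{H^{(s)}}$. Passing to these bases changes $K$ only up to $\asymp$.

As $A^{*(s)}T_{s+1}=T_s$ and $R_sA^{*(s)}=R_{s+1}$, we now have $A^{*(s)}=\mathrm{diag}(E_r,C^{*(s)})$. Counting ranks gives $P^*=\mathrm{diag}(E_r,O)$, and gives $C^{*(s)}=O$ for all $s$ if $w^*$ is deepest.

For $w$ near $w^*$, put $\Gamma_{L+1}=E$ and factor successively, for $s=L,\dots,1$,

$$A^{(s)}\Gamma_{s+1}=\Gamma_s\begin{pmatrix}\alpha_s&\beta_s\\O&C^{(s)}\end{pmatrix},\qquad \Gamma_s=\begin{pmatrix}E_r&O\\\gamma_s&E\end{pmatrix}.$$

The upper left block of the left side is close to $E_r$, so the factorization exists, is unique, and is analytic in $w$. The same equations express $w$ polynomially in $(\alpha_s,\beta_s,\gamma_s,C^{(s)})_{s}$. These are therefore coordinates, with values $(E_r,O,O,C^{*(s)})$ at $w^*$.

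Multiplying the factorizations gives

$$A^{(1)}\cdots A^{(L)}-P^*=\Gamma_1\begin{pmatrix}\alpha-E_r&\beta\\\gamma_1&C^{(1)}\cdots C^{(L)}\end{pmatrix},$$

where $(\alpha\ \ \beta)$ equals $\alpha_1\cdots\alpha_{L-1}(\alpha_L\ \ \beta_L)$ plus a term independent of $\alpha_L$ and $\beta_L$. Hence $(\alpha,\beta)$ can replace $(\alpha_L,\beta_L)$ among the coordinates. Take $\xi=(\alpha-E_r,\beta,\gamma_1)$, which has $q$ entries. The estimate follows because $\Gamma_1$ and $\Gamma_1^{-1}$ are bounded near $w^*$. □

Until the final step, assume that every $M^{(s)}$ is positive. We have to estimate

$$Z(c)=\int\|C^{(1)}\cdots C^{(L)}\|^{-c}\,dC,$$

where all entries range over $[-1,1]$. The next lemma is a special case of the known symmetry of Gaussian products in their sizes (Ipsen & Kieburg, 2014; see also Tian, 2026; Yang & Belfiore, 2007).

**Lemma 3.** *Up to $\asymp$, the function $Z$ is unchanged by a cyclic permutation of $M^{(1)},\dots,M^{(L+1)}$.*

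**Proof.** Let $C^{(1)},\dots,C^{(L+1)}$ have independent standard Gaussian entries, where the extra matrix $C^{(L+1)}$ has size $M^{(L+1)}\times M^{(1)}$. By Lemma 1, $Z(c)\asymp\mathbb E\|C^{(1)}\cdots C^{(L)}\|^{-c}$. Integrating the middle expression below first over $C^{(L+1)}$, or first over $C^{(1)}$, gives

$$\mathbb E\,e^{-t^2\|C^{(1)}\cdots C^{(L)}\|^2/2}=\mathbb E\,e^{it\,\mathrm{tr}(C^{(1)}\cdots C^{(L+1)})}=\mathbb E\,e^{-t^2\|C^{(2)}\cdots C^{(L+1)}\|^2/2}$$

for all real $t$. The two squared norms have the same Laplace transform, hence the same law. □

The numbers $\ell$, $a$ and $\kappa$ do not depend on the order of the widths. In estimating $Z$ we may therefore assume that

$$m:=M^{(1)}=\min_s M^{(s)}\ge1 .$$

We now introduce the networks with outputs at every layer.

**Definition 3.** A *state* is a vector $e=(e_1,\dots,e_L)$ of non-negative integers with sum $m$. A *move* $e\to e'$ transfers one unit from a position $s<L$ with $e_s>0$ to position $s+1$. For a state $e$, put

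$$n_s=M^{(s+1)}-(e_{s+1}+\dots+e_L)\quad(0\le s\le L),\qquad Q(e)=\sum_{s=1}^Le_sn_s .$$

Then $n_0=0$. For $s\ge1$ we have $n_s\ge e_s$, because $M^{(s+1)}\ge m$. In particular $Q(e)\ge1$.

For $1\le s\le L$, let $X_s$ and $Y_s$ be matrices of variables, of sizes $e_s\times n_s$ and $n_{s-1}\times n_s$. Define

$$F_e=\Big(\sum_{s=1}^L\|X_sY_{s+1}\cdots Y_L\|^2\Big)^{1/2},\qquad Z_e(c)=\int F_e^{-c}\,dX\,dY,$$

where all entries range over $[-1,1]$.

The initial state $e^0=(m,0,\dots,0)$ gives $Z_{e^0}=Z$. Lemma 1 applies to every $F_e$, since replacing each $(X_s,Y_s)$ by $(t^sX_s,tY_s)$ multiplies $F_e$ by $t^L$.

The following recursion is the main step of the proof.

**Theorem 2.** *For every state $e$,*

$$Z_e(c)\asymp\frac1{(Q(e)-c)_+}\Big(\mathbf 1_{\{e_L>0\}}+\sum_{e\to e'}Z_{e'}(c)\Big).$$

**Proof.** *Scaling.* The function $F_e$ is homogeneous of degree one in $X=(X_1,\dots,X_L)$, which has $Q(e)$ entries. Divide the cube according to which of these entries has the largest absolute value. Call that entry $t$ and substitute $X=t\tilde X$. One entry of $\tilde X$ is then $1$, the others range over $[-1,1]$, and the Jacobian is $|t|^{Q(e)-1}$.

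All $e_sn_s$ entries of $X_s$ give the same contribution. Indeed, $F_e$ is unchanged if we permute the rows of $X_s$. It is also unchanged if we apply one permutation to the columns of $X_s$, the columns of $Y_s$ and, when $s<L$, the rows of $Y_{s+1}$. Therefore

$$Z_e(c)=\int_{-1}^1|t|^{Q(e)-1-c}\,dt\ \sum_{s:\,e_s>0}e_sn_sI_s(c)=\frac{2}{(Q(e)-c)_+}\sum_{s:\,e_s>0}e_sn_sI_s(c),$$

where $I_s(c)$ is the integral of $F_e^{-c}$ over the face of the cube on which the lower right entry of $X_s$ is $1$.

If $s=L$, then $F_e$ is bounded on this face and $F_e\ge\|X_L\|\ge1$, so $I_L\asymp1$. It remains to prove that $I_s\asymp Z_{e'}$ when $s<L$ and $e\to e'$ is the move from position $s$.

*Elimination.* Let $B_j=\binom{Y_j}{X_j}$, of size $(n_{j-1}+e_j)\times n_j$. Starting from the empty matrix $N_0$, put

$$N_j=\mathrm{diag}(N_{j-1},E_{e_j})\,B_j=\begin{pmatrix}N_{j-1}Y_j\\X_j\end{pmatrix}. \tag{2}$$

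Then $F_e=\|N_L\|$. On the face, write $B_s=\begin{pmatrix}B&u\\v&1\end{pmatrix}$, and put $D=\mathrm{diag}(N_{s-1},E_{e_s-1})$. We have

$$N_s=\begin{pmatrix}DB&Du\\v&1\end{pmatrix}=U\begin{pmatrix}D(B-uv)&0\\0&1\end{pmatrix}V,\qquad U=\begin{pmatrix}E&Du\\0&1\end{pmatrix},\quad V=\begin{pmatrix}E&0\\v&1\end{pmatrix}. \tag{3}$$

Keep $u$ and $v$, and replace the other variables by

$$B'_s=B-uv,\qquad B'_{s+1}=\mathrm{diag}(V,E_{e_{s+1}})B_{s+1},\qquad B'_j=B_j\quad(j\ne s,s+1). \tag{4}$$

The move lowers $e_s$ and $n_s$ by one, raises $e_{s+1}$ by one, and changes no other $e_j$ or $n_j$. So the $B'_j$ have exactly the sizes that belong to $e'$. Let $N'_j$ be the matrices built from them by (2) for the state $e'$.

Equation (3) says that $N_s=U\,\mathrm{diag}(N'_s,1)\,V$. Hence

$$N_{s+1}=\mathrm{diag}(U,E)\,\mathrm{diag}(N'_s,E_{e_{s+1}+1})\,B'_{s+1}=\mathrm{diag}(U,E)\,N'_{s+1},$$

and repeated use of (2) gives $N_L=\mathrm{diag}(U,E)N'_L$. Both $U$ and $U^{-1}$ are bounded on the face. Thus $F_e\asymp F_{e'}(B'_1,\dots,B'_L)$ there.

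The substitution (4) is polynomial, has a polynomial inverse and Jacobian $1$, and fixes the origin of the free variables of the face. The image of the face therefore lies between two cubes centered at the origin. The function $F_{e'}$ does not involve $u$ or $v$, so by Lemma 1 the integral of $F_{e'}^{-c}$ over either cube is comparable to $Z_{e'}(c)$. This proves $I_s\asymp Z_{e'}$. □

Call a sequence $\pi=(e^0\to e^1\to\dots\to e^k)$, with $k\ge0$, a *path* if it starts at the initial state and $e^k_L>0$. Each move raises $\sum_s se_s$, so there are finitely many paths and none repeats a state. Iterating Theorem 2 gives

$$Z(c)\asymp\sum_{\pi}\ \prod_{e\in\pi}\frac1{(Q(e)-c)_+}. \tag{5}$$

Every state can be reached from $e^0$ and leads to $(0,\dots,0,m)$. So every state, and every sequence of moves, is part of a path.

It remains to find the minimum of $Q$ and the largest number of minimizers on one path. The function $Q$ and ordered families of its minimizers already occur in Aoyagi (2024). Its minimization is the quadratic integer program of Pepin Lehalleur and Rimányi (2024).

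Since $M^{(1)}$ is minimal, $1\in\mathcal M$. Write

$$J=\{s\ge1:s+1\in\mathcal M\}=\{j_1<\dots<j_\ell\}.$$

**Lemma 4.** *The minimum of $Q$ is $\kappa$. The minimizers correspond bijectively to the words $\varepsilon\in\{0,1\}^\ell$ with exactly $a$ ones, through*

$$e_{j_k}=M-1+\varepsilon_k-M^{(j_k+1)}\quad(1\le k\le\ell),\qquad e_s=0\quad(s\notin J). \tag{6}$$

**Proof.** Put $f_s=e_s+M^{(s+1)}$. From $2\sum_{s<j}e_se_j=m^2-\sum_se_s^2$ we get

$$2Q(e)=\sum_{s=1}^Lf_s^2-\sum_{s=1}^{L+1}(M^{(s)})^2. \tag{7}$$

The sum $\sum_s f_s$ is the same for all states. So minimizing $Q$ amounts to minimizing $\sum_sg(f_s)$, where $g(x)=(x-M)(x-M+1)$. On the integers, $g$ is non-negative, vanishes only at $M-1$ and $M$, and is strictly increasing from $M$ on.

For $s\notin J$ we have $f_s\ge M^{(s+1)}\ge M$, since $M^{(s+1)}>\sigma/\ell>M-1$. Hence

$$\sum_sg(f_s)\ge\sum_{s\notin J}g(M^{(s+1)}),$$

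with equality exactly when $e$ has the form (6) for some $\varepsilon\in\{0,1\}^\ell$.

A vector of that form has sum $m-a+\sum_k\varepsilon_k$, which equals $m$ exactly when $\varepsilon$ has $a$ ones. Each such vector is non-negative. Indeed, if $a<\ell$, then $M^{(j_k+1)}\le\sigma/\ell<M$. If $a=\ell$, then $\varepsilon_k=1$ and $M^{(j_k+1)}\le M$. These vectors are therefore precisely the minimizers, and (7) gives the value $\kappa$. □

**Lemma 5.** *The largest number of minimizers of $Q$ on one path is $a(\ell-a)+1$.*

**Proof.** None of the $\ell$ tail sums $\sum_{s\ge j_k}e_s$ decreases under a move. A minimizer vanishes outside $J$, so it is determined by these sums. Their total therefore increases strictly from one minimizer on a path to the next. By (6), this total is a constant plus $\sum_kk\varepsilon_k$, and

$$\frac{a(a+1)}2\le\sum_kk\varepsilon_k\le\frac{a(a+1)}2+a(\ell-a).$$

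This gives the upper bound.

Conversely, the word $1^a0^{\ell-a}$ is turned into $0^{\ell-a}1^a$ by $a(\ell-a)$ exchanges $10\to01$ of adjacent letters. Each exchange carries one unit from some $j_k$ to $j_{k+1}$, and so is a sequence of moves. A path containing all these moves visits $a(\ell-a)+1$ minimizers. □

For $|c-\kappa|\le1/2$, each factor of (5) with $Q(e)>\kappa$ is comparable to $1$, because $Q$ takes integer values. Lemmas 4 and 5 therefore give

$$Z(c)\asymp(\kappa-c)_+^{-\theta},\qquad\theta=a(\ell-a)+1. \tag{8}$$

**Proof of Theorem 1.** Let $w^*\in W_0$. Let $\Omega$ be a small neighborhood of $w^*$ which, in the coordinates of Lemma 2, is a product of open balls: $\{\|\xi\|<\delta\}$, a ball $\Omega'$ in the variables $C^{(s)}$, and a ball in the remaining variables. We claim that, for $z$ near $\lambda=(q+\kappa)/2$,

$$\int_\Omega K^{-z}\,dw\le\text{const}\cdot(\lambda-z)_+^{-\theta},\quad\text{with }\asymp\text{ if }w^*\text{ is deepest}. \tag{9}$$

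Suppose first that all $M^{(s)}$ are positive. Write $z=(q+c)/2$ with $|c-\kappa|\le1/2$, so that $c\ge1/2$. For $\rho>0$ in a bounded range,

$$\int_{\|\xi\|<\delta}(\|\xi\|^2+\rho^2)^{-z}\,d\xi=\rho^{-c}\int_{\|\eta\|<\delta/\rho}(1+\|\eta\|^2)^{-(q+c)/2}\,d\eta\asymp\rho^{-c}.$$

When $q=0$ there is nothing to integrate and this is trivial. Take $\rho=\|C^{(1)}\cdots C^{(L)}\|$, which is positive almost everywhere. We obtain

$$\int_\Omega K^{-z}\,dw\asymp\int_{\Omega'}\|C^{(1)}\cdots C^{(L)}\|^{-c}\,dC.$$

The ball $\Omega'$ lies in a bounded neighborhood of the origin, and is itself one if $w^*$ is deepest. So (9) follows from Lemma 1 and (8).

Suppose next that some $M^{(s)}$ is zero. Its index lies in $\mathcal M$. The other $\ell$ widths indexed by $\mathcal M$ are at most $\sigma/\ell$ and have sum $\sigma$, so all equal $\sigma/\ell=M$. Thus $a=\ell$, $\kappa=0$ and $\theta=1$. In this case $r\ge1$, so $q\ge1$, and Lemma 2 gives $K\asymp\|\xi\|^2$. Hence $\int_\Omega K^{-z}\,dw\asymp(q/2-z)_+^{-1}$, and (9) holds again.

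Finally, cover the compact set $W_0\cap\operatorname{supp}\varphi$ by finitely many such neighborhoods. On the rest of the support, $K$ is bounded away from zero. So (9) gives the upper bound in (1) for every prior. If $\varphi$ is positive at a deepest point, it is bounded below on a small $\Omega$ about that point, and (9) gives the lower bound too. □

**Example 2.** Take three $2\times2$ factors and $r=0$. Then $\ell=3$, $M=3$ and $a=2$. The six states have the following values.

| $e$ | $(2,0,0)$ | $(1,1,0)$ | $(0,2,0)$ | $(1,0,1)$ | $(0,1,1)$ | $(0,0,2)$ |
|---|---|---|---|---|---|---|
| $Q(e)$ | 4 | 3 | 4 | 3 | 3 | 4 |

The path $(2,0,0)\to(1,1,0)\to(1,0,1)\to(0,1,1)$ visits all three minimizers. For $c<3$ it contributes $(4-c)^{-1}(3-c)^{-3}$ to (5). Hence $\lambda=3/2$ and $\theta=3$.

## 5. Conclusions

We have proved Aoyagi's formulas for $\lambda$ and $\theta$ for every depth, all widths and every true rank. Once outputs are allowed at each layer, the construction of a resolution map can be replaced by one scaling and the matrix identity (3).

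Formula (5) also explains the shape of the answer. Each state on a path contributes one simple pole, at the number $Q(e)$ of its output weights. The smallest of these numbers determines $\lambda$, and the largest number of times it can occur on one path is $\theta$. All terms are positive, so the upper and lower bounds come from the same computation.

## References

Aoyagi, M. (2024). Consideration on the learning efficiency of multiple-layered neural networks with linear units. *Neural Networks*, *172*, 106132.

Aoyagi, M., & Watanabe, S. (2005). Stochastic complexities of reduced rank regression in Bayesian estimation. *Neural Networks*, *18*, 924–933.

Atiyah, M. F. (1970). Resolution of singularities and division of distributions. *Communications on Pure and Applied Mathematics*, *23*, 145–150.

Ipsen, J. R., & Kieburg, M. (2014). Weak commutation relations and eigenvalue statistics for products of rectangular random matrices. *Physical Review E*, *89*, 032106.

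Pepin Lehalleur, S., & Rimányi, R. (2024). Geometry of the fibers of the multiplication map of deep linear neural networks. arXiv:2411.19920.

Tian, J. (2026). Small-ball asymptotics of Gaussian matrix products: Open Fermi shells and the Grassmannian. arXiv:2611.22414.

Treisman, Z. (2026). Arcs, varieties of complexes, and the learning coefficient of reduced-rank regression. arXiv:2612.21638.

Vainsencher, I. (1984). Complete collineations and blowing up determinantal ideals. *Mathematische Annalen*, *267*, 417–432.

Watanabe, S. (2009). *Algebraic geometry and statistical learning theory*. Cambridge University Press.

Yang, S., & Belfiore, J.-C. (2007). Diversity of MIMO multihop relay channels—Part I: Amplify-and-forward. arXiv:0704.3969.
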